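# ITERATIVE REGULARIZATION OF VARIATIONAL INEQUALITIES WITH PREASSIGNED STEPS AND NO A PRIORI BOUND ON THE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Alber, Kartsatos and Litsyn for monotone variational inequalities on approximately given sets is studied in uniformly convex smooth Banach spaces. Their theorem starts the parameter sequences at an index that depends on a bound for the unknown solution. We show that this can be avoided. For every growth order $\varphi$ of the operators there are preassigned steps $\varepsilon_n$ and regularization parameters $\alpha_n$ that give strong convergence from every initial point, for every solvable problem whose data errors are $o(\alpha_n)$.

The cost is determined when $\varphi(t)/t$ is nondecreasing, $\varphi(t)\ge t^p$ with $p>1$, and the space has dimension at least two and a modulus of convexity of power type. Let $\ell_\varphi(n)$ be the number of iterations of $\varphi$ needed to pass from $2$ to $n$. The sum of the first $n$ steps can eventually exceed any given sequence that is $o(\ell_\varphi(n))$, but no positive multiple of $\ell_\varphi(n)$. For $\varphi(t)=t^p$ this threshold is $\log\log n$. In Hilbert spaces the critical growth is also found for the steps $n^{-a}$, $1/2\le a<1$.

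*Mathematics Subject Classification.* 47H05, 47J06, 47J25, 49J40, 65K15.

*Key words and phrases.* Variational inequalities, monotone operators, iterative regularization, approximately given sets, superlinear growth, preassigned steps.

## 1. Introduction and previous results

This paper concerns explicit iterations for variational inequalities whose operators grow faster than linearly. For such operators, a step that is safe near the solution is unstable far from it.

Throughout, $B\ne\{0\}$ is a real uniformly convex smooth Banach space with dual $B^*$. The normalized duality mapping is $J$, the modulus of convexity is $\delta_B$, and the Hausdorff distance is $\mathcal H$. Let $A:B\to2^{B^*}$ be maximal monotone, let $f\in B^*$, and let $\Omega\subset\operatorname{int}D(A)$ be convex and closed. We seek $x^*\in\Omega$ such that, for some $y\in Ax^*$,

$$\langle y-f,x-x^*\rangle\ge0\qquad\forall x\in\Omega. \tag{1}$$

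If solutions exist, exactly one of them has minimal norm. We denote it by $\tilde x^*$. Operator regularization approximates it by the solutions $z_\beta\in\Omega$ of

$$\langle w_\beta+\beta Jz_\beta-f,x-z_\beta\rangle\ge0\qquad\forall x\in\Omega,\qquad w_\beta\in Az_\beta. \tag{2}$$

Iterative regularization makes one explicit step for (2) at a time, while the parameter tends to zero.

This method goes back to Bruck [6] and Bakushinskii [5] in Hilbert spaces. There, operators of at most linear growth can be treated from an arbitrary initial point (see [5, 4], and [10] for other global schemes). For general operators, Bruck [6], Reich [12] and Alber [1] proved convergence assuming that the iterates are bounded.

Alber, Kartsatos and Litsyn [3] removed that assumption for an arbitrary growth order, and allowed errors in $A$, $f$ and $\Omega$. Their $n$-th iteration, however, uses the parameters with index $n+n_0$. The shift $n_0$, defined in [3, (62)], depends on a bound for the regularized solutions and on the distance of the initial point from them. Later theorems, for example [8], contain a smallness constant of the same nature. Thus an a priori bound on the iterates is exchanged for an a priori bound on the solution.

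Two questions arise.

1. Can one take $n_0=0$, with parameters chosen once for all operators of a given growth order and all initial points?
2. If so, how small must the steps be?

Instability can be prevented by feedback, for instance by normalizing the steps [2] or truncating the iterates [7]. Our questions concern preassigned parameters, as in [3], and here the known evidence is negative. Euler's scheme with superlinear drift can grow doubly exponentially, a mechanism exploited in [9]. Patel and Berahas [11] construct functions on which gradient descent with given diminishing steps diverges. Even for the scalar equation $x^3=0$, the steps $1/n$ fail from all sufficiently distant points.

Nevertheless, the first question has a positive answer. We know of no earlier answer to either question.

## 2. Main results

A *growth order* is a continuous nondecreasing function $\varphi$ on $[1,\infty)$ with $\varphi(t)\ge t$. Its $k$-th iterate is $\varphi^{[k]}$. For $K\ge1$ and $t\ge0$ put $\varphi_K(t)=K\varphi(K+Kt)$.

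A *problem of growth $\varphi$* is a solvable inequality (1) together with data $A_n,f_n,\Omega_n$, $n\ge0$, subject to the following conditions.

1. The operators $A$ and $A_n$ are maximal monotone. Their domains contain a common open set $D$, which contains the nonempty convex closed sets $\Omega$ and $\Omega_n$.
2. For some $K\ge1$ and all $x\in D$, $y\in Ax$,
$$\|y\|_*\le\varphi_K(\|x\|),\qquad \mathcal H(A_nx,Ax)\le h_n\varphi_K(\|x\|). \tag{3}$$
3. $\|f_n-f\|_*\le\omega_n$ and $\mathcal H(\Omega_n,\Omega)\le\sigma_n$.

Write $\Delta_n=h_n+\omega_n+\sigma_n$. A *schedule* is a pair of sequences $\varepsilon_n\in(0,1]$ and $\alpha_n\in(0,1/2]$, both tending to zero. Its elapsed time is

$$\tau_n=\varepsilon_0+\dots+\varepsilon_{n-1}.$$

Let $\bar x_n$ be the metric projection of $x_n$ onto $\Omega_n$, and let $d_n=\|x_n-\bar x_n\|$. Without the shift, the method of [3] reads

$$Jx_{n+1}=Jx_n-\varepsilon_ng_n,\qquad g_n=y_n-f_n+\alpha_nJ\bar x_n+q_n,\qquad y_n\in A_n\bar x_n, \tag{4}$$

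$$q_n=\lambda_n\frac{J(x_n-\bar x_n)}{d_n},\qquad \lambda_n=\alpha_n+\alpha_n\|\bar x_n\|+\|y_n-f_n\|_*, \tag{5}$$

with $q_n=0$ if $d_n=0$.

We call a schedule *universal for $\varphi$* if $x_n\to\tilde x^*$ strongly for every problem of growth $\varphi$ with $\Delta_n/\alpha_n\to0$, every $x_0\in B$, and every choice of the $y_n$. Such a schedule does not depend on $K$, $x_0$ or $\tilde x^*$.

For the quantitative statements we use the condition

$$\psi(t):=\varphi(t)/t\ \text{ is nondecreasing},\qquad \varphi(t)\ge t^p\ \text{ for some }p>1, \tag{6}$$

and the function

$$\ell_\varphi(t)=\min\{k\ge0:\varphi^{[k]}(2)\ge t\}.$$

For $\varphi(t)=t^p$ it is of order $\log\log t$. For $\varphi(t)=e^t$ it is the iterated logarithm $\log^*t$, up to a bounded term.

**Theorem 1.** *Let $\varphi$ be any growth order.*

1. *There is a schedule, with both sequences nonincreasing, that is universal for $\varphi$ and for all its iterates.*
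2. *Suppose that (6) holds and that $\delta_B(\epsilon)\ge c\epsilon^q$ for some $c>0$, $q\ge2$. Given $T_n=o(\ell_\varphi(n))$, this schedule can be chosen with $\tau_n\ge T_n$ for all large $n$.*

In particular, one schedule serves all operators of polynomial growth, whatever the degree. The next theorem shows that the second assertion is sharp when $\dim B\ge2$.

**Theorem 2.** *Let $\varphi$ satisfy (6), and let a schedule satisfy*

$$\liminf_{n\to\infty}\frac{\tau_n}{\ell_\varphi(n)}>0. \tag{7}$$

*In each of the following cases there are an operator $A$ of growth $\varphi$, with $D(A)=B$ and $0\in A0$, and a point $x_0$, such that $\|x_n\|\to\infty$ for $\Omega=B$, $f=0$ and exact data.*

1. *$\dim B\ge2$. Here $A$ can be taken Lipschitz on bounded sets.*
2. *The steps $\varepsilon_n$ are nonincreasing. Here one can take $Ax=\psi(\max\{1,\|x\|\})Jx$.*
3. *$B$ is an infinite-dimensional Hilbert space and $\varphi(t)=t^p$. Here $A$ can be taken to be the subdifferential of a continuous convex function.*

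**Corollary.** *Let $\dim B\ge2$.*

1. *If a schedule is universal for $t^p$, $p>1$, then on the equation $\frac14Jx=0$, with exact data and $x_0\ne0$, it gives $\limsup(\log n)^\delta\|x_n\|=\infty$ for every $\delta>0$.*
2. *No schedule is universal for all growth orders.*

The customary power sequences reach only slightly beyond linear growth.

**Theorem 3.** *Let $B$ be a Hilbert space, $1/2\le a<1$, $0<b<1-a$ and $\gamma\ge0$. The schedule $\varepsilon_n=\varepsilon_0(n+1)^{-a}$, $\alpha_n=\alpha_0(n+1)^{-b}$ is universal for $\varphi(t)=t\log^\gamma(et)$ if and only if $\gamma<a$.*

The approach differs from that of [3] in two respects.

1. We do not keep the iterates in a fixed ball. They may grow as fast as $\varphi$ permits for a long time, and each stage of the schedule is designed to undo all the growth that could precede it.
2. For this reason the data errors must be controlled uniformly in the whole space. In particular, the error in the set is multiplied by the large penalty $\lambda_n$, and this product has to be absorbed by monotonicity.

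## 3. Auxiliary lemmas

We use Alber's functional $V(x,z)=\frac12(\|x\|^2-2\langle Jx,z\rangle+\|z\|^2)$ and the following standard facts (see [3, 4]).

**(F1)** $J$ is a homogeneous bijection and is uniformly monotone on bounded sets. Its inverse is uniformly continuous on bounded sets. If $\delta_B(\epsilon)\ge c\epsilon^q$, then $J^{-1}$ is Hölder continuous on the unit ball.

**(F2)** We have $\frac12(\|x\|-\|z\|)^2\le V(x,z)\le\frac12(\|x\|+\|z\|)^2$ and

$$V(x',z)\le V(x,z)+\langle Jx'-Jx,x'-z\rangle. \tag{8}$$

For $z$ in a bounded set, $V(x,z)\to0$ if and only if $\|x-z\|\to0$.

**(F3)** $\langle J(x_n-\bar x_n),\bar x_n-z\rangle\ge0$ for all $z\in\Omega_n$.

**(F4)** For $\beta>0$, inequality (2) has a unique solution. It satisfies $\|z_\beta\|\le\|\tilde x^*\|$ and tends strongly to $z_0:=\tilde x^*$ as $\beta\to0$. In a Hilbert space, $\|z_\beta-z_{\beta'}\|\le\|\tilde x^*\|\,|\beta-\beta'|/\beta$.

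In Lemmas 1 and 2 we fix a schedule and a problem of growth $\varphi$ with $\Delta_n/\alpha_n\to0$. The letter $C$ denotes constants independent of $n$ and of $x_n$. Since

$$\|g_n\|_*\le2\lambda_n,\qquad \|\bar x_n\|\le2\|x_n\|+\|\tilde x^*\|+\sigma_n,$$

we may enlarge $K$ so that, for all $n$,

$$\|g_n\|_*\le\varphi_K(\|\bar x_n\|),\qquad \|x_{n+1}\|\le\|x_n\|+\|g_n\|_*\le\varphi_K(\|x_n\|). \tag{9}$$

**Lemma 1.** *For all sufficiently small $\beta\ge0$ and all sufficiently large $n$,*

$$\langle g_n,x_n-z_\beta\rangle\ge\alpha_nd_n+\langle\alpha_nJ\bar x_n-\beta Jz_\beta,\bar x_n-z_\beta\rangle-C\Delta_n(1+\|\bar x_n-z_\beta\|), \tag{10}$$

*with $C$ independent of $\beta$.*

*Proof.* Choose $r>0$ so that $D$ contains the closed ball of radius $2r$ about $\tilde x^*$. By (3), the values of $A$ and of all $A_n$ on this ball are bounded by one constant $M$. Suppose that $\|z_\beta-\tilde x^*\|\le r$ and $\sigma_n\le r$. Put $z=z_\beta$, $v=\bar x_n-z$ and $s=\|v\|$.

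Choose $w'\in A_nz$ with $\|w'-w_\beta\|_*\le Ch_n$. Take a unit vector $u$ with $\langle y_n,u\rangle=\|y_n\|_*$. Monotonicity of $A_n$ at the points $\bar x_n$ and $z+ru$ gives $\langle y_n,v\rangle\ge r\|y_n\|_*-M(s+r)$. Hence

$$\langle y_n-w',v\rangle\ge r\|y_n\|_*-M(2s+r).$$

The left side is also nonnegative, so it is at least $\sigma_n/r$ times itself. Therefore

$$\langle y_n-w',v\rangle\ge\sigma_n\|y_n\|_*-C\sigma_n(1+s).$$

The point $z$ is within $\sigma_n$ of $\Omega_n$, so (F3) gives

$$\langle q_n,v\rangle\ge-\sigma_n\lambda_n\ge-\sigma_n\|y_n\|_*-C\sigma_n(1+s).$$

The point $\bar x_n$ is within $\sigma_n$ of $\Omega$, so (2) gives

$$\langle w_\beta+\beta Jz-f,v\rangle\ge-C\sigma_n.$$

Finally, $\langle w'-w_\beta+f-f_n,v\rangle\ge-C\Delta_ns$. When these four inequalities are added, the terms with $\|y_n\|_*$ cancel, and we obtain

$$\langle g_n,v\rangle\ge\langle\alpha_nJ\bar x_n-\beta Jz,v\rangle-C\Delta_n(1+s).$$

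By (5), also $\langle g_n,x_n-\bar x_n\rangle\ge\alpha_nd_n$. The sum of the last two inequalities is (10). □

**Lemma 2.** *For every $\theta>0$ there is $c>0$ such that, for all large $n$,*

$$V(x_n,z_{\alpha_n})\ge\theta\quad\Longrightarrow\quad\langle g_n,x_n-z_{\alpha_n}\rangle\ge c\alpha_n.$$

*Proof.* Keep the above notation, with $\beta=\alpha_n$. By (F2), the hypothesis gives $d_n+s\ge2\epsilon$, where $\epsilon>0$ does not depend on $n$. If $s<\epsilon$, then $d_n\ge\epsilon$. If $s\ge\epsilon$, then (F1) gives

$$\langle J\bar x_n-Jz,v\rangle\ge\langle J(z+\epsilon v/s)-Jz,v\rangle\ge c's$$

with a fixed $c'>0$. In both cases $d_n+\langle J\bar x_n-Jz,v\rangle\ge2c(1+s)$ with a fixed $c>0$. Apply (10), with $n$ so large that $C\Delta_n\le c\alpha_n$. □

The last lemma serves the lower bound. Call the step $\varepsilon_n$ *long* if $\varepsilon_n\ge(n+2)^{-2}$, and *short* otherwise. The sum of all short steps is less than $1$.

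**Lemma 3.** *Assume (6) and (7). Then there are infinitely many long steps. Let $n_1<n_2<\dots$ be their indices, and put*

$$m_j=n_j+2,\qquad E_j=400\cdot2^jm_j^2.$$

*For all sufficiently large $r$, the sequence $t_1=t_2=r$, $t_{j+2}=\varphi(t_j)$ satisfies*

$$\psi(t_j)\ge E_{j+1}^2\qquad\text{for all }j\ge1. \tag{11}$$

*Proof.* By (7), $\tau_n\to\infty$, which proves the first assertion. Since $\varepsilon_n\to0$,

$$\tau_{n_j}\le1+\sum_{k<j}\varepsilon_{n_k}=o(j).$$

Thus $\ell_\varphi(n_j)=o(j)$, again by (7).

From $\varphi(t)\ge t^p$ we get $\ell_\varphi(2^j)=O(\log j)$, and $\ell_\varphi(t^L)\le\ell_\varphi(t)+C_L$ for each fixed $L$. The number $E_{j+1}^{2/(p-1)}$ is at most a fixed power of $\max\{2^j,n_{j+1}\}$, so the value of $\ell_\varphi$ at this number is $o(j)$. Hence there is $j_0$ such that, for $j\ge j_0$ and any $r\ge2$,

$$t_j\ge\varphi^{[\lfloor(j-1)/2\rfloor]}(2)\ge E_{j+1}^{2/(p-1)}.$$

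For $j<j_0$ the inequality $t_j\ge E_{j+1}^{2/(p-1)}$ holds if $r$ is large. It remains to use $\psi(t)\ge t^{p-1}$. □

## 4. Proof of Theorem 1

*The schedule.* Put $\Phi_j=(\varphi_j)^{[j]}$, so that $\Phi_j(t)\ge j^2(1+t)$. The schedule consists of stages $j=2,3,\dots$, with

$$\alpha_n=1/j,\qquad\varepsilon_n=\eta_j\qquad\text{for }N_j\le n<N_{j+1}.$$

Start with $N_2=0$ and $\eta_1=1$. Once $N_j$ is known, set

$$R_j=\Phi_j^{[N_j]}(j),\qquad M_j=\Phi_j(3R_j)\ge\max\{j^2,4R_j\}.$$

By (F1) we can choose $0<\eta_j\le\min\{\eta_{j-1},M_j^{-3}\}$ such that

$$\|J^{-1}(\xi-\eta_jg)-J^{-1}\xi\|\le M_j^{-2}\qquad\text{whenever }\|\xi\|_*,\|g\|_*\le M_j. \tag{12}$$

Then take any integer

$$N_{j+1}\ge N_j+2j^2R_j^2/\eta_j. \tag{13}$$

*Convergence.* Fix a problem of growth $\varphi^{[k]}$ with $\Delta_n/\alpha_n\to0$, a point $x_0$, and $\theta\in(0,1)$. For $j\ge\max\{k,K\}$ we have $(\varphi^{[k]})_K\le(\varphi_K)^{[k]}\le\Phi_j$. Hence (9) shows, for all large $j$, that

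$$\|x_{N_j}\|\le R_j,\qquad\|z_{1/j}\|\le R_j,\qquad\|g_n\|_*\le\Phi_j(\|x_n\|)\quad\text{for all }n.$$

No stability of the earlier stages is used here.

For $N_j\le n\le N_{j+1}$ put $V_n=V(x_n,z_{1/j})$. By (F2), $V_{N_j}\le2R_j^2$. Suppose that $n<N_{j+1}$ and $V_n\le2R_j^2$. Then $\|x_n\|\le3R_j$ and $\|g_n\|_*\le M_j$, so (8) and (12) give

$$V_{n+1}\le V_n-\eta_j\langle g_n,x_n-z_{1/j}\rangle+\eta_j/M_j.$$

For large $j$ there are two alternatives.

(H₁) If $V_n\ge\theta$, Lemma 2 gives $V_{n+1}\le V_n-\eta_j(c/j-j^{-2})\le V_n-\eta_jj^{-2}$.

(H₂) If $V_n<\theta$, then $V_{n+1}\le\theta+2\eta_jM_j^2\le2\theta$.

By induction, the bound $V_n\le2R_j^2$ persists through the stage, and

$$V_n\le\max\{V_{N_j},2\theta\},\qquad N_j\le n\le N_{j+1}. \tag{14}$$

By (13), $V_n$ cannot remain at least $\theta$ throughout the stage. Once it is at most $2\theta$, it stays so. Thus $V(x_{N_{j+1}},z_{1/j})\le2\theta$ for all large $j$.

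Since $\theta$ is arbitrary, (F2) and (F4) give $x_{N_j}\to\tilde x^*$. Consequently $V(x_{N_j},z_{1/j})\to0$. By (14), the maximum of $V_n$ over stage $j$ tends to zero. Hence $x_n\to\tilde x^*$, which proves the first assertion.

*The elapsed time.* Assume the hypotheses of the second assertion. By homogeneity and Hölder continuity, the left side of (12) is at most $CM_j\eta_j^\kappa$, where $C$ and $\kappa>0$ depend only on $B$. We may therefore take $\eta_j=M_j^{-L}$ with a fixed $L\ge3$.

For $t\ge2$ we have $\varphi^{[k]}(t)\ge t^{p^k}$, and for large $k$ this exceeds any given polynomial on $[2,\infty)$. So there are integers $k_j$, independent of the choice of the $N_i$, such that

$$\varphi^{[k_j]}(t)\ge\max\{\Phi_j(3t),\,t^{2L},\,j\}\qquad(t\ge2).$$

It follows that $M_j^{2L}\le\varphi^{[k_j(N_j+3)]}(2)$. In particular,

$$\ell_\varphi(\eta_j^{-2})\le4k_jN_j\qquad(j\ge3). \tag{15}$$

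The number $\eta_{j-1}$ is fixed before $N_j$ is chosen. So, in addition to (13), we can require

$$T_n\le\frac{\eta_{j-1}}{4k_j}\,\ell_\varphi(n)\qquad\text{for all }n\ge N_j.$$

Let $N_j\le n<N_{j+1}$ with $j\ge3$. If $n\le\eta_j^{-2}$, then (15) gives $T_n\le\eta_{j-1}N_j\le\tau_n$. If $n>\eta_j^{-2}$, then $\tau_n\ge n\eta_j\ge\sqrt n$, which exceeds $T_n$ for large $n$. Theorem 1 is proved.

**Remark 1.** The errors may tend to zero at any prescribed rate. Given a null sequence $\bar\Delta_n$, require also that $\bar\Delta_n\le j^{-2}$ for $n\ge N_j$, $j\ge3$. Then $\bar\Delta_n/\alpha_n\to0$.

## 5. Proof of Theorem 2

In the setting of the theorem, the method becomes

$$Jx_{n+1}=(1-\alpha_n\varepsilon_n)Jx_n-\varepsilon_ny_n,\qquad y_n\in Ax_n. \tag{16}$$

Write $\rho_n=\|x_n\|$, and take $n_j,m_j,E_j,t_j$ from Lemma 3. Divide the indices into the windows $I_1=[0,n_1]$ and $I_j=(n_{j-1},n_j]$, $j\ge2$. The window $I_j$ consists of fewer than $m_j$ short steps, followed by one long step. Let $P_j$ be the norm of its first iterate.

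*The first case.* We construct an operator that is almost a rotation along the trajectory. Short steps then cannot bring the iterate back. Each long step throws it across a wide annulus, in which the speed of rotation can be raised.

Identify $\mathbb R^2$ with $\mathbb C$, and define

$$S(te^{i\vartheta})=\big(h(t)+it\chi(t)\big)e^{i\vartheta},$$

$$h(t)=3\min\{(t-1)_+,2\},\qquad\chi(t)=\min\{(t-2)_+,1\}.$$

The map $S$ is Lipschitz. In the polar frame, the symmetric part of its Jacobian is almost everywhere

$$\begin{pmatrix}h'&t\chi'/2\\ t\chi'/2&h/t\end{pmatrix}.$$

For $2<t<3$ we have $h'=3$, $h/t\ge3/2$ and $0\le t\chi'/2\le3/2$. Elsewhere the matrix is diagonal with nonnegative entries. Hence $S$ is monotone. Moreover,

$$S(z)=0\ \ (|z|\le1),\qquad|S(z)|\le3|z|,\qquad|S(z)-iz|=6\ \ (|z|\ge3). \tag{17}$$

Let $Y\subset B^*$ be a two-dimensional subspace. By John's theorem there is a linear map $Q:B\to\mathbb R^2$ whose adjoint has range $Y$ and satisfies $|u|\le\|Q^*u\|_*\le2|u|$. Then $|Qx|\le2\|x\|$ for all $x$. If $Jx=Q^*u\in Y$, then $\|x\|^2=u\cdot Qx\le\|x\|\,|Qx|$, so $|Qx|\ge\|x\|$.

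We shall choose increasing radii $r_k$, and we put

$$G_j(z)=\sum_{k=1}^j2^{-k}\psi(r_k)\,r_kS(z/r_k),\qquad\Lambda_j=\sum_{k=1}^j2^{-k}\psi(r_k).$$

In the window $I_j$ we run (16) with the monotone operator $Q^*G_jQ$. We start with $Jx_0\in Y$, so that $Jx_n\in Y$ for all $n$.

Let $n\in I_j$ and $\rho_n\ge12r_j$. By (17), $|G_j(z)-i\Lambda_jz|\le6\Lambda_jr_j$ at $z=Qx_n$. Hence

$$\|y_n\|_*\ge\Lambda_j\rho_n/2,\qquad\langle y_n,x_n\rangle\le12\Lambda_jr_j\rho_n.$$

The first estimate and the triangle inequality give

$$\rho_{n+1}\ge\varepsilon_n\Lambda_j\rho_n/4\qquad\text{if }\varepsilon_n\Lambda_j\ge4. \tag{18}$$

If $\varepsilon_n\Lambda_j<4$, we pair (16) with $x_n/\rho_n$ and use the second estimate. In either case,

$$\rho_{n+1}\ge(1-\varepsilon_n/2)\rho_n-48r_j. \tag{19}$$

Take $r_1=t_1$ and $\|x_0\|=E_1r_1$. We maintain by induction the inequalities

$$r_j\ge t_j,\qquad P_j\ge E_jr_j,\qquad P_j\ge t_{j+1}. \tag{20}$$

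They hold for $j=1$. Suppose that they hold for $j$. The short steps sum to less than $1$, so (19) gives

$$\rho_l\ge\rho_k/2-48m_jr_j\qquad(k\le l,\ \ k,l\in I_j),$$

as long as the preceding norms are at least $12r_j$. Taking for $k$ the first index of the window, we see inductively that $\rho_l\ge152m_jr_j$ throughout $I_j$. So this proviso is always met. Taking $l=n_j$, we then get $\rho_k\le3\rho_{n_j}$ for all $k\in I_j$.

Define $r_{j+1}=6\rho_{n_j}$. Then

$$|Qx_k|\le r_{j+1}\quad(k\in I_j),\qquad r_{j+1}\ge P_j\ge\max\{E_jr_j,t_{j+1}\}. \tag{21}$$

At the long step, $\varepsilon_{n_j}\Lambda_j\ge400\psi(r_j)/E_j\ge4$ by (11). Thus (18) gives

$$P_{j+1}\ge\psi(r_j)\,r_{j+1}/E_j.$$

By (11), the right side is at least $E_{j+1}r_{j+1}$. By (21), it is also at least $\varphi(r_j)\ge t_{j+2}$. This proves (20) for $j+1$.

Now put $G=\lim G_j$ and $A=Q^*GQ$. On a bounded set only finitely many terms of $G$ are nonzero. Hence $A$ is monotone and Lipschitz on bounded sets, and so it is maximal monotone. By (17), $A0=0$ and $\|Ax\|_*\le6\varphi(1+2\|x\|)$. By (21), the terms with index greater than $j$ vanish at $Qx_k$ for $k\in I_j$. So the constructed sequence is the trajectory of (16) for $A$. Since $\rho_n\ge r_j$ on $I_j$, it tends to infinity in norm.

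*The second case.* The operator in the statement is the Gâteaux derivative of a continuous convex function, and it has growth $\varphi$. Since $n_j\ge j-1$, monotonicity of the steps gives $\varepsilon_{j-1}\ge m_j^{-2}$. Put $s_j=\rho_{j-1}$. If $s_j\ge1$ and $\psi(s_j)\ge E_j$, then

$$s_{j+1}\ge(\varepsilon_{j-1}\psi(s_j)-1)s_j\ge\psi(s_j)s_j/E_j.$$

Suppose that $s_j\ge t_j$. By (11), this inequality gives $s_{j+1}\ge E_{j+1}s_j$. Applied once more, it gives $s_{j+2}\ge\varphi(s_j)\ge t_{j+2}$. Starting with $s_1=t_1$, we obtain $s_j\ge t_j$ for all $j$.

*The third case.* Put $\delta=(p-1)/(p+2)$, so that $(1+2\delta)/(1-\delta)=p$. Condition (7) is the same for all powers greater than one. We may therefore take the $t_j$ from Lemma 3 for the growth order $t^{1+\delta}$. Thus $t_j^\delta\ge E_{j+1}^2$, and $t_1$ is as large as we wish.

Let $e_{-1},e_0,e_1,\dots$ be orthonormal, and let $x_0=4t_1e_{-1}$. Run (16) with

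$$y_n=\rho_n^\delta x_n+\rho_n^{1+2\delta}e_n.$$

Then $e_n\perp x_n$, and

$$x_{n+1}=c_nx_n-\varepsilon_n\rho_n^{1+2\delta}e_n,\qquad c_n=1-\alpha_n\varepsilon_n-\varepsilon_n\rho_n^\delta. \tag{22}$$

Hence $(\rho_{n+1}/\rho_n)^2=c_n^2+\varepsilon_n^2\rho_n^{4\delta}$. The Cauchy–Schwarz inequality gives

$$\rho_{n+1}/\rho_n\ge(1-\varepsilon_n/2)(1+\rho_n^{-2\delta})^{-1/2}.$$

Suppose that $P_j\ge4t_j$. Since $t_j^{-2\delta}\le1/m_j$, induction along the window gives $\rho_l\ge\rho_k/4$ and $\rho_l\ge t_j$ for $k\le l$ in $I_j$. At the long step,

$$P_{j+1}\ge m_j^{-2}\rho_{n_j}^{1+2\delta}\ge400\rho_{n_j}^{1+\delta}\ge4t_{j+1}.$$

Consequently $\rho_n\ge t_1$, $\rho_n\to\infty$, and $\rho_l\ge\rho_k/4$ for all $k\le l$.

It remains to realize the $y_n$ as gradients. Put

$$U(x)=\frac{\|x\|^{2+\delta}}{2+\delta},\qquad F_k(x)=U(x_k)+\langle y_k,x-x_k\rangle,\qquad F=\max\{0,\sup_kF_k\}.$$

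We have

$$F_k(x)\le2\rho_k^{1+2\delta}\|x\|-\rho_k^{2+\delta}/2. \tag{23}$$

So $F_k(x)\ge0$ implies $\rho_k^{1-\delta}\le4\|x\|$, and hence $\|y_k\|\le2(4\|x\|)^p$. Thus $F$ is a finite maximum of affine functions on each bounded set, $\partial F$ has growth $t^p$, and $0\in\partial F(0)$.

We claim that $F_k(x_l)<U(x_l)=F_l(x_l)$ for $k\ne l$. If $\langle e_k,x_l\rangle\le0$, this follows from strict convexity of $U$, because $\nabla U(x_k)=\rho_k^\delta x_k$ and $x_k\ne x_l$.

Otherwise, (22) shows that $c_n<0$ for some $n$ with $k<n<l$. Then $\varepsilon_n\rho_n^\delta>1/2$, so $\rho_{n+1}\ge\rho_n^{1+\delta}/2$ and $\rho_l\ge\rho_k^{1+\delta}/128$. Since $(1+\delta)^2>1+2\delta$, we get $U(x_l)>2\rho_k^{1+2\delta}\rho_l$ if $t_1$ is large. The claim now follows from (23).

Therefore $\partial F(x_l)=\{y_l\}$ for every $l$. Theorem 2 is proved.

*Proof of the Corollary.* For $A=J/4$, which has every growth order,

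$$\|x_n\|=\|x_0\|\prod_{k<n}\big(1-\varepsilon_k(\alpha_k+\tfrac14)\big)\ge\|x_0\|e^{-2\tau_n}.$$

If the schedule is universal for $t^p$, Theorem 2 gives $\tau_n=o(\log\log n)$ along a subsequence. This proves the first assertion.

The same inequality shows that any universal schedule has $\tau_n\to\infty$. Choose $L_k$ such that $\tau_n\ge k+1$ for $n\ge L_k$. Take $\varphi$ satisfying (6) with $p=2$ and with $\varphi(k)\ge L_k$ for all integers $k\ge1$. Then $\varphi^{[k]}(2)\ge L_k$, so $\tau_n\ge\ell_\varphi(n)$ for large $n$. By Theorem 2, the schedule is not universal for this $\varphi$. □

## 6. Proof of Theorem 3

*Necessity.* Let $\gamma\ge a$, and take $\Omega=B$, $f=0$ and

$$Ax=4\varepsilon_0^{-1}\log^a(e+\|x\|)\,x.$$

This is the gradient of a convex function, and it has growth $\varphi$. If $\log\|x_n\|\ge n+1$, then (16) gives $\|x_{n+1}\|\ge3\|x_n\|$. So the iterates diverge whenever $\|x_0\|\ge e$.

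*Sufficiency.* Let $\gamma<a$. Put $W_n=\|x_n-\tilde x^*\|^2$ and $s_n=\|\bar x_n-\tilde x^*\|$. Lemma 1 with $\beta=0$ gives, for large $n$,

$$\langle g_n,x_n-\tilde x^*\rangle\ge\alpha_n\big(d_n+s_n^2-C(1+s_n)\big).$$

Since $d_n+s_n\ge\sqrt{W_n}$, there is a constant $W'$ such that the right side is at least $\alpha_n(1+s_n^2)/2$ when $W_n\ge W'$. By (9), there is $W''\ge\max\{e,W'\}$ such that $W_n\le W'$ implies $W_{n+1}\le W''$.

Put $u_n=\log\max\{W_n,W''\}$. Then $1+s_n^2\le Ce^{u_n}$, and (9) gives $\|g_n\|^2\le C(1+s_n^2)u_n^{2\gamma}$. Thus, for large $n$,

$$W_{n+1}\le W_n+\varepsilon_n(1+s_n^2)(C\varepsilon_nu_n^{2\gamma}-\alpha_n)\qquad\text{if }W_n\ge W', \tag{24}$$

and in all cases

$$u_{n+1}\le u_n+\log(1+C\varepsilon_n^2u_n^{2\gamma}). \tag{25}$$

Let $\kappa$ be the infimum of the numbers $\kappa'\ge0$ with $u_n=O(n^{\kappa'})$. For each $\delta\in(0,1)$, (25) gives $u_{n+1}\le u_n+C_\delta u_n^\delta$, so $u_n^{1-\delta}=O(n)$. Hence $\kappa\le1$. Summing (25) and using $\log(1+t)\le t$, we obtain

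$$\kappa\le\max\{0,\,1-2a+2\gamma\kappa\}.$$

If $\kappa>0$, this and $\gamma<a$ imply $(1-2a)(1-\kappa)>0$, which is impossible. So $\kappa=0$.

Since $b<a$, it follows that $\varepsilon_nu_n^{2\gamma}=o(\alpha_n)$. By (24), $u_n$ is eventually nonincreasing. Thus $x_n$ and $g_n$ are bounded.

Now put $V_n=\frac12\|x_n-z_{\alpha_n}\|^2$. By (F4),

$$V_{n+1}\le V_n-\varepsilon_n\langle g_n,x_n-z_{\alpha_n}\rangle+O(\varepsilon_n^2+1/n),$$

and the last term is $o(\alpha_n\varepsilon_n)$. Fix $\theta>0$ and let $n$ be large. If $V_n\ge\theta$, Lemma 2 gives $V_{n+1}\le V_n-c\alpha_n\varepsilon_n/2$. If $V_n<\theta$, then $V_{n+1}\le2\theta$. Since $\sum\alpha_n\varepsilon_n=\infty$, we conclude that $\limsup V_n\le2\theta$. Hence $x_n\to\tilde x^*$, and Theorem 3 is proved.

**Remark 2.** The proof of Theorem 2 uses only $0\le\alpha_n\le1/2$. It therefore applies to the unregularized method as well. For example, if gradient descent on $x^4/4$, with nonincreasing steps $\varepsilon_n\in(0,1]$ tending to zero, is bounded from every initial point, then $\liminf\tau_n/\log\log n=0$.

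**Remark 3.** Theorem 2 does not cover nonmonotone step sequences when $\dim B=1$, and Theorem 3 does not cover $a<1/2$. We have not determined the thresholds in these cases.
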